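# PARALLEL VARIABLE DISTRIBUTION FOR NONCONVEX INSEPARABLE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a randomized variable distribution method for programs in $n$ variables whose constraints need not be convex, separable or smooth. We assume that the data are Lipschitz-continuous and that an exact penalty function, with Lipschitz modulus $L$, is bounded below. In each round the variables are redistributed by a random orthogonal transformation. Each of $p$ processors evaluates only its own $n/p$ partial derivatives, and one block is optimized locally. No projection is computed. The method stops at a certified $(\delta,\varepsilon)$-Goldstein stationary point of the penalty function. This yields an approximate KKT point or an approximate stationary point of the constraint violation. If $p\le L/\varepsilon$ and $n^2\ge p(L/\varepsilon)^3$, the expected number of synchronizations is $O(\sqrt p\,\delta^{-1}\varepsilon^{-3/2})$, independently of $n$ and of the number of constraints. The best dimension-free first-order methods, distributed in the same way, synchronize $O(\delta^{-1}\varepsilon^{-3})$ times. The number of evaluations per processor keeps that order. For weakly convex data, under similar conditions on $p$ and $n$, the synchronization bound falls from $O(\varepsilon^{-4})$ to $O(\sqrt p\,\varepsilon^{-3})$. The main tool is a bound on a full averaged gradient in terms of one random block, valid at points chosen after the block is known.

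**Key words.** Parallel optimization, variable distribution, nonconvex constraints, exact penalty, Goldstein stationarity, random subspaces.

**AMS subject classifications.** 90C30, 90C26, 90C60, 65Y05.

## 1 Introduction and Motivation

We study the problem

$$\min f(x)\quad\text{s.t.}\quad c_a(x)\le 0,\quad a=1,\dots,m, \tag{1.1}$$

where $f:\Re^n\to\Re$ is Lipschitz with modulus $L_f$ and each $c_a:\Re^n\to\Re$ is Lipschitz with modulus $L_c$. Every function may depend on every variable.

In parallel variable distribution (PVD), due to Ferris and Mangasarian [7], each of $p$ processors is responsible for one block of variables. Between two synchronizations it optimizes this block, while the other variables move only along a given *PVD-direction*. Constraints that couple the blocks are the main obstacle, since a point can be optimal in every block without being stationary.

Solodov [22] overcame this obstacle for convex feasible sets by taking the projected gradient as the PVD-direction. Sagastizábal and Solodov [21] showed that an approximate projection suffices. They also treated nonconvex constraints that are block-separable, by a method later modified in [11].

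Two questions remain after [21]. The first is whether variables can be distributed when the constraints are both nonconvex and inseparable. The second is whether the projection, itself a problem in all $n$ variables, can be avoided. We answer both affirmatively, provided the blocks may be redrawn at random. We also show that local work on a block saves most of the synchronizations.

### 1.1 Framework and Main Results

Fix a penalty parameter $\sigma>0$ and a starting point $x^0$, and let

$$c:=\max_a c_a,\qquad \theta:=f+\sigma\max\{c,0\},\qquad L:=L_f+\sigma L_c .$$

Throughout, we assume that

$$\Delta:=\theta(x^0)-\inf\theta<\infty .$$

We also take $n=pk$, where $k$ is the block size.

Let $\partial h$ be the Clarke subdifferential of a Lipschitz function $h$ [3]. The Goldstein subdifferential $\partial_\delta h(x)$ is the convex hull of the sets $\partial h(z)$ with $|z-x|\le\delta$ [9]. A point $x$ is *$(\delta,\varepsilon)$-stationary* for $h$ if $\operatorname{dist}(0,\partial_\delta h(x))\le\varepsilon$. In the spirit of [10], we call a feasible $x$ a *$(\delta,\varepsilon)$-KKT point* if there is $\lambda\ge0$ with

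$$\operatorname{dist}\big(0,\partial_\delta f(x)+\lambda\,\partial_\delta c(x)\big)\le\varepsilon,$$

where $\lambda=0$ unless $c$ vanishes at some point within distance $\delta$ of $x$.

In each round the processors share an orthogonal matrix $Q=(Q_1,\dots,Q_p)$ with $n\times k$ blocks. Processor $l$ can evaluate only the *block gradient* $Q_l^\top\nabla\theta(z)$. Changes of variables of this kind were introduced for unconstrained problems by Fukushima [8]. We count synchronizations, and block gradients per processor.

The best known dimension-free bound for finding a $(\delta,\varepsilon)$-stationary point is $O(\Delta L^2\delta^{-1}\varepsilon^{-3})$ gradient evaluations [23, 4]. See [10, 2] for constrained problems and [12] for recent work on lower bounds. For weakly convex functions, with stationarity measured by the Moreau envelope, the bound is $O(\varepsilon^{-4})$ [6]. These methods need the whole gradient before they can take the next step, so in our framework they synchronize once per evaluation. Liu [17] has shown that, in the weakly convex case and in high dimension, a fixed number of parallel queries per round does not improve the order $\varepsilon^{-4}$.

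Our bounds are summarized below. They hold in expectation, with $\varepsilon\le L$ and with the dependence on the other problem constants suppressed.

| Data | Conditions | Synchronizations | Block gradients per processor |
|---|---|---|---|
| Lipschitz (Theorem 3.2) | $p\le L/\varepsilon$, $\ n^2\ge p(L/\varepsilon)^3$ | $O(\sqrt p\,\delta^{-1}\varepsilon^{-3/2})$ | $O(\delta^{-1}\varepsilon^{-3})$ |
| also weakly convex (Theorem 4.1) | $p\le (L/\varepsilon)^2$, $\ n^2\ge p(L/\varepsilon)^2$ | $O(\sqrt p\,\varepsilon^{-3})$ | $O(\varepsilon^{-4})$ |

Thus the last column matches the serial methods, while the exponent of $\varepsilon$ in the number of synchronizations is halved for general Lipschitz data. The conditions on $p$ and $n$ serve only to simplify the rates. Convergence holds without them.

Random subspaces have been used for smooth constrained problems in [18, 24]. In [24], the subspace dimension has to grow with the number of constraints. Gaussian widths govern the sketching of convex programs in [19, 14].

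We average $\theta$ over Gaussian perturbations. By itself this gives a gradient Lipschitz modulus of order $\sqrt n$, a dependence that efficient black-box smoothing cannot avoid [13]. Our analysis shows that optimizing one random block replaces $\sqrt n$ by $p$.

We borrow three further ideas. Sampling gradients along a segment and bounding a regret comes from Cutkosky, Mehta and Orabona [4]. Restarting a momentum method when it has moved too far is as in Li and Lin [15]. Controlling adaptively chosen quantities by relative entropy is as in Russo and Zou [20].

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Lipschitz functions are differentiable almost everywhere, and we set $\nabla\theta:=0$ on the exceptional set. For almost every $z$,

$$\nabla\theta(z)=\nabla f(z)+\sigma\nabla c(z)\ \text{ if }c(z)>0,\qquad \nabla\theta(z)=\nabla f(z)\ \text{ otherwise}, \tag{1.2}$$

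and $\nabla c(z)=\nabla c_a(z)$ whenever $c_a(z)=c(z)$. Every point at which we evaluate a gradient has a density, so these formulas apply almost surely.

## 2 An Error Bound from a Single Block

Fix $\gamma>0$ and $x,v\in\Re^n$. Let $\xi\sim N(0,\gamma^2I)$, and let $s$ be independent of $\xi$ and uniform on $[0,1]$. Define

$$\Theta(y):=\mathbb E\,\theta(y+\xi),\qquad z(w):=x+s(v+w)+\xi,\qquad G(w):=\mathbb E\,\nabla\theta(z(w)).$$

The function $\Theta$ is continuously differentiable, with $\nabla\Theta(y)=\mathbb E\nabla\theta(y+\xi)$. Hence

$$\Theta(x+v+w)-\Theta(x)=\langle G(w),v+w\rangle . \tag{2.1}$$

Let $P$ be the orthogonal projector onto a uniformly random subspace of dimension $k$. For a fixed vector $g$, the number $p|Pg|^2$ is a good estimate of $|g|^2$. A processor, however, chooses $w$ after seeing $P$, precisely in order to make $PG(w)$ small. We show that the estimate survives if the length of $w$ is charged as well.

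We use three standard facts.

**(F1)** For every bounded Borel function $\varphi$ and every $w$,

$$\mathbb E\,\varphi(z(w))\le\frac{|w|^2}{2\gamma^2}+\log\mathbb E\,e^{\varphi(z(0))}.$$

This is the variational formula for relative entropy [1, Ch. 4]. Indeed, the relative entropy of $(s,z(w))$ with respect to $(s,z(0))$ is $\mathbb E s^2|w|^2/(2\gamma^2)$.

**(F2)** [16] There is an absolute constant $C$ with the following property. Let $\Gamma$ be a $k\times n$ matrix with independent standard normal entries. Let $\mathcal K$ be a subset of the ball of radius $L$ about the origin. Its Gaussian width is $W(\mathcal K):=\mathbb E\sup_{g\in\mathcal K}\langle h,g\rangle$, where $h\sim N(0,I)$. Then, for $u\ge1$, with probability at least $1-e^{-u^2}$,

$$\sup_{g\in\mathcal K}\big(\sqrt k\,|g|-|\Gamma g|\big)\le C\,\big(W(\mathcal K)+uL\big).$$

**(F3)** [5, 1] We have $\mathbb P(\|\Gamma\|>3\sqrt n)\le e^{-n/2}$. Also, $\mathbb P(|\xi|>\omega\gamma\sqrt n)\le e^{-n\omega^2/8}$ for $\omega\ge2$.

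**Lemma 2.1** *There is an absolute constant $C_0\ge1$ for which the following holds. There are nonnegative random variables $Y,Z$, depending on $P$, with*

$$\mathbb EY\le 2L^2/p,\qquad \mathbb EZ\le C_0L^2/k,$$

*such that, almost surely, the two statements below are true.*

*(a) For every $w\in\Re^n$,*

$$\mathbb E_{s,\xi}|P\nabla\theta(z(w))|^2\le \frac{2L^2}{n\gamma^2}|w|^2+Y.$$

*(b) For every finite family $w_1,\dots,w_J\in\Re^n$, the averages $\bar G:=\frac1J\sum_jG(w_j)$ and $b^2:=\frac1J\sum_j|w_j|^2$ satisfy*

$$|\bar G|^2\le C_0\,p\Big(|P\bar G|^2+\frac{L^2}{n\gamma^2}\,b^2\Big)+Z.$$

**Proof.** Put $g_0:=\nabla\theta(z(0))$. This vector is independent of $P$, and $|g_0|\le L$.

(a) Apply (F1) with $\varphi=n|P\nabla\theta|^2/(4L^2)$. This gives the inequality with

$$Y:=\frac{4L^2}{n}\log\mathbb E_{s,\xi}\exp\frac{n|Pg_0|^2}{4L^2}.$$

For a fixed unit vector $e$, the product of $|Pe|^2$ and an independent $\chi^2_n$ variable is distributed as $\chi^2_k$. By Jensen's inequality,

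$$\mathbb E\exp(n|Pe|^2/4)\le\mathbb E\exp(\chi_k^2/4)=2^{k/2}.$$

A second use of Jensen's inequality gives $\mathbb EY\le(4L^2/n)(k/2)\log2\le2L^2/p$.

(b) For $i=1,2,\dots$, let $\mathcal K_i$ be the set of all vectors $\bar G$ obtained from finite families with $b\le i\gamma$. This set does not depend on $P$ and lies in the ball of radius $L$.

Take $h\in\Re^n$ and $\alpha>0$. Apply (F1) with $\varphi=\alpha\langle h,\nabla\theta\rangle$ to each member of a family, and average. We obtain

$$\sup_{g\in\mathcal K_i}\langle h,g\rangle\le\frac1\alpha\Big(\frac{i^2}2+\log\mathbb E_{s,\xi}\,e^{\alpha\langle h,g_0\rangle}\Big).$$

Now take the expectation over $h\sim N(0,I)$. By Jensen's inequality, the logarithm contributes at most $\alpha^2L^2/2$. The choice $\alpha=i/L$ gives

$$W(\mathcal K_i)\le iL. \tag{2.2}$$

Realize the range of $P$ as the row space of $\Gamma$, and define

$$V:=\max\Big\{0,\ \sup_{i\ge1}\Big[\sup_{g\in\mathcal K_i}\big(\sqrt k|g|-|\Gamma g|\big)-2CiL\Big]\Big\}.$$

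By (2.2) and (F2) with $u=i+t$, for every $t\ge0$ we have

$$\mathbb P(V>CtL)\le\sum_{i\ge1}e^{-(i+t)^2}\le e^{-t^2}.$$

Therefore $\mathbb EV^2\le C^2L^2$. For any given family, take $i=\lfloor b/\gamma\rfloor+1$. Then

$$\sqrt k\,|\bar G|\le|\Gamma\bar G|+2CL\,b/\gamma+2CL+V .$$

If $\|\Gamma\|\le3\sqrt n$, then $|\Gamma\bar G|=|\Gamma P\bar G|\le3\sqrt n|P\bar G|$. Squaring and dividing by $k$ yields

$$|\bar G|^2\le36p\,|P\bar G|^2+16C^2p\,\frac{L^2b^2}{n\gamma^2}+\frac{16C^2L^2+4V^2}{k}.$$

Otherwise we use $|\bar G|^2\le L^2$. By (F3), that case has probability at most $e^{-n/2}\le1/k$.

Set $C_0:=36+20C^2$. Let $Z$ be the smallest nonnegative number for which (b) holds for all families. It is a function of $P$ alone, and it is measurable because $G$ is continuous. The two cases above give $\mathbb EZ\le(20C^2+1)L^2/k\le C_0L^2/k$. ■

The lemma uses neither convexity nor any structure of the constraints.

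## 3 Nonconvex Inseparable Constraints

Choose $\varepsilon\in(0,L]$, $\delta>0$, $r\in(0,\delta/4]$ and $\omega\ge2$. With $K:=5000\,C_0$, set

$$T:=\Big\lceil K\max\Big\{\sqrt{\frac{p\,\omega L\delta}{r\varepsilon}},\ p,\ \frac{L^2}{k\varepsilon^2}\Big\}\Big\rceil,\qquad J:=12+\Big\lceil\frac{KL^2}{\varepsilon^2T}\Big\rceil,$$

$$\gamma:=\frac r{\omega\sqrt n},\qquad\Lambda:=\frac{\varepsilon T^2}\delta,\qquad\mu:=\frac\Lambda{16C_0p}. \tag{3.1}$$

These definitions imply

$$\mu\ge\frac{\omega L}r=\frac L{\gamma\sqrt n},\qquad \min\{J,k\}\ge\frac{KL^2}{\varepsilon^2T},\qquad JT\le\frac{KL^2}{\varepsilon^2}+13T. \tag{3.2}$$

We call $\omega$ *admissible* if

$$4JT\le e^{n\omega^2/8}.$$

Since $JT=O(\sqrt\omega)$ as $\omega\to\infty$, every sufficiently large $\omega$ is admissible.

**Algorithm 3.1** *Choose the parameters as in (3.1), with $\omega$ admissible. Start the first cycle at $x_0:=x^0$.*

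*A cycle sets $v_0:=0$ and performs the following round for $t=0,\dots,T-1$.*

**Distribution.** *Draw a uniformly random orthogonal matrix $Q=(Q_1,\dots,Q_p)$. For $j=1,\dots,J$, draw $s_j$ uniform on $[0,1]$ and $\xi_j\sim N(0,\gamma^2I)$. All draws are independent and known to all processors.*

**Subproblem.** *Processor 1 sets $u_1:=0\in\Re^k$. For $j=1,\dots,J$, it computes*

$$z_{t,j}:=x_t+s_j(v_t+Q_1u_j)+\xi_j,\qquad u_{j+1}:=u_j-\frac1{\mu J}\big(Q_1^\top\nabla\theta(z_{t,j})+\mu u_j\big).$$

*It then broadcasts $u_1,\dots,u_J$.*

**Parallelization.** *Each processor $l$ computes the block $Q_l^\top g_t$ of*

$$g_t:=\frac1J\sum_{j=1}^J\nabla\theta(z_{t,j}).$$

**Synchronization.** *Assemble $g_t$. Draw $j^*$ uniformly from $\{1,\dots,J\}$, and set*

$$w_t:=Q_1u_{j^*},\qquad x_{t+1}:=x_t+v_t+w_t,\qquad v_{t+1}:=v_t-g_t/\Lambda .$$

**Restart test.** *Begin a new cycle at $x_{t+1}$ if any of the following holds:*

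$$\text{(R1) }\ |v_{t+1}|>\frac\delta{4T},\qquad\text{(R2) }\ \sum_{i=0}^t|w_i|>\frac\delta4,\qquad\text{(R3) }\ \max_j|\xi_j|>r .$$

*Stop when a cycle completes all $T$ rounds without a restart.* ■

A round takes two exchanges between the processors, and $J$ block gradients per processor. The algorithm does not need to know $\Delta$.

The vector $v_t$ is the PVD-direction. It accumulates past gradients and takes the place of the projected gradient used in [22, 21]. Unlike in those papers, the step along it is prescribed. Another difference is that one subproblem per round is enough, and the other processors only supply their blocks of $g_t$.

The subproblem step is a stochastic gradient method in $k$ variables for

$$\min_{u\in\Re^k}\ \int_0^1\frac{\Theta(x_t+s(v_t+Q_1u))-\Theta(x_t)}s\,ds+\frac\mu2|u|^2 .$$

This problem is nonconvex, and we do not require it to be solved. The next lemma shows that $J$ steps already decrease $\Theta$ enough to pay for the update of $v_t$.

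**Lemma 3.1** *Conditionally on everything that precedes round $t$,*

$$\mathbb E\Big[\Theta(x_{t+1})+\frac\Lambda2|v_{t+1}|^2+\frac\mu8|w_t|^2\Big]\le\Theta(x_t)+\frac\Lambda2|v_t|^2+\frac{\varepsilon\delta}{128\,T}.$$

**Proof.** Write $x,v,g$ for $x_t,v_t,g_t$, and let

$$P:=Q_1Q_1^\top,\qquad y_j:=Q_1u_j,\qquad q_j:=\nabla\theta(z_{t,j}),\qquad b^2:=\frac1J\sum_j|y_j|^2 .$$

Given $Q$ and the samples with indices below $j$, the vector $y_j$ is fixed and $q_j$ has mean $G(y_j)$. Lemma 2.1 applies because $P$ is independent of $(x,v)$. By part (a) of that lemma and (3.2),

$$\mathbb E\,\frac1J\sum_j|Pq_j|^2\le2\mu^2\,\mathbb Eb^2+\frac{2L^2}p. \tag{3.3}$$

We compare the gain from the subproblem and the cost of updating $v$ with the same quantity,

$$A:=\mathbb E\big(|Pg|^2+\mu^2b^2\big).$$

*The gain.* Put $d_j:=Pq_j+\mu y_j$, so that $y_{j+1}=y_j-d_j/(\mu J)$. For $y$ in the range of $P$,

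$$\langle d_j,y_j-y\rangle=\frac{\mu J}2\big(|y_j-y|^2-|y_{j+1}-y|^2\big)+\frac{|d_j|^2}{2\mu J}.$$

The left-hand side is at least $\langle q_j,y_j-y\rangle+\frac\mu2|y_j|^2-\frac\mu2|y|^2$. Average over $j$, using $y_1=0$ and $|d_j|^2\le2|Pq_j|^2+2\mu^2|y_j|^2$. This gives

$$\frac1J\sum_j\langle q_j,y_j\rangle\le-\frac\mu2b^2+\langle g,y\rangle+\mu|y|^2+\frac1{\mu J}\Big(\frac1J\sum_j|Pq_j|^2+\mu^2b^2\Big).$$

The inequality holds for every such $y$, so we may take $y=-Pg/(2\mu)$. Then

$$\begin{aligned}
\mathbb E\,\frac1J\sum_j\langle q_j,y_j\rangle&\le-\Big(\frac12-\frac3J\Big)\mu\,\mathbb Eb^2-\frac{\mathbb E|Pg|^2}{4\mu}+\frac{2L^2}{p\mu J}&&\text{[by (3.3)]}\\
&\le-\frac A{4\mu}+\frac{32C_0L^2}{\Lambda J}.&&\text{[by }J\ge12\text{ and (3.1)]}
\end{aligned} \tag{3.4}$$

*The cost.* Let $\bar G:=\frac1J\sum_jG(y_j)$. The vectors $q_j-G(y_j)$ are martingale differences for a filtration that contains $Q$. Together with (3.3), this gives

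$$\mathbb E|g-\bar G|^2\le\frac{L^2}J,\qquad\mathbb E|P(g-\bar G)|^2\le\frac2J\Big(\mu^2\mathbb Eb^2+\frac{L^2}p\Big).$$

Lemma 2.1(b) holds for all families at once, so it applies to $y_1,\dots,y_J$. Using also (3.2), we obtain

$$\begin{aligned}
\mathbb E|g|^2&\le2\,\mathbb E|\bar G|^2+\frac{2L^2}J\\
&\le2C_0p\Big(2\,\mathbb E|Pg|^2+\frac4J\Big(\mu^2\mathbb Eb^2+\frac{L^2}p\Big)+\mu^2\mathbb Eb^2\Big)+\frac{2C_0L^2}k+\frac{2L^2}J\\
&\le4C_0pA+\frac{10C_0L^2}J+\frac{2C_0L^2}k .
\end{aligned}$$

Since $\Lambda=16C_0p\mu$, it follows that

$$\frac{\mathbb E|g|^2}{2\Lambda}\le\frac A{8\mu}+\frac{C_0L^2}\Lambda\Big(\frac5J+\frac1k\Big). \tag{3.5}$$

*The balance.* By (2.1) and the choice of $j^*$,

$$\mathbb E\,\Theta(x_{t+1})-\Theta(x)=\mathbb E\,\frac1J\sum_j\langle G(y_j),v+y_j\rangle=\mathbb E\langle g,v\rangle+\mathbb E\,\frac1J\sum_j\langle q_j,y_j\rangle .$$

Moreover,

$$\frac\Lambda2|v_{t+1}|^2-\frac\Lambda2|v|^2=-\langle g,v\rangle+\frac{|g|^2}{2\Lambda}.$$

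When we add these identities, the terms $\langle g,v\rangle$ cancel. By (3.4) and (3.5), the expected change of $\Theta+\frac\Lambda2|v|^2$ is at most

$$-\frac A{8\mu}+\frac{C_0L^2}\Lambda\Big(\frac{37}J+\frac1k\Big).$$

Finally, $A\ge\mu^2\mathbb Eb^2=\mu^2\mathbb E|w_t|^2$. By (3.2), the last term is at most

$$\frac{38C_0\,\varepsilon^2T}{K\Lambda}=\frac{38C_0\,\varepsilon\delta}{KT}\le\frac{\varepsilon\delta}{128\,T}.$$

■

**Theorem 3.1** *Under the assumptions of §1.1, Algorithm 3.1 stops almost surely. The expected number of cycles is at most*

$$2+\frac{64(\Delta+Lr)}{\varepsilon\delta}.$$

*In the final cycle, all the points $z_{t,j}$ lie within distance $\delta$ of its starting point $x_0$, and*

$$\Big|\frac1{JT}\sum_{t,j}\nabla\theta(z_{t,j})\Big|\le\frac\varepsilon4 . \tag{3.6}$$

*In particular, $x_0$ is $(\delta,\varepsilon)$-stationary for $\theta$.*

**Proof.** Consider one cycle, conditionally on its past. Let $\tau\le T$ be its number of rounds. The event $\{\tau>t\}$ is determined before round $t$. We can therefore multiply Lemma 3.1 by its indicator and sum over $t$. As $v_0=0$, the result is

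$$\mathbb E\big[\Theta(x_\tau)+D\big]\le\Theta(x_0)+\frac{\varepsilon\delta}{128},\qquad D:=\frac\Lambda2|v_\tau|^2+\frac\mu8\sum_{t<\tau}|w_t|^2 .$$

If (R1) occurs, then $D\ge\Lambda\delta^2/(32T^2)=\varepsilon\delta/32$. If (R2) occurs, the Cauchy–Schwarz inequality and $T\ge Kp$ give

$$D\ge\frac{\mu\delta^2}{128\,T}=\frac{\varepsilon\delta\,T}{2048\,C_0p}\ge\frac{\varepsilon\delta}{32}.$$

By (F3) and admissibility, (R3) has probability at most $1/4$.

Let $\pi$ be the conditional probability that this cycle is the final one. Then (R1) or (R2) occurs with probability at least $3/4-\pi$. Consequently,

$$\mathbb E\,\Theta(x_\tau)\le\Theta(x_0)-\frac{\varepsilon\delta}{32}\Big(\frac12-\pi\Big). \tag{3.7}$$

Let $N$ be the number of cycles and $I$ a positive integer. Sum (3.7) over the first $\min\{N,I\}$ cycles. The terms $\pi$ contribute $\mathbb P(N\le I)\le1$ in expectation. We also have $\Theta\ge\inf\theta$ and $\Theta(x^0)\le\theta(x^0)+Lr$. Hence

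$$\frac{\varepsilon\delta}{32}\Big(\frac12\,\mathbb E\min\{N,I\}-1\Big)\le\Delta+Lr .$$

Letting $I\to\infty$ proves the bound on $\mathbb EN$.

Each $u_{j+1}$ is a convex combination of $u_j$ and $-Q_1^\top\nabla\theta(z_{t,j})/\mu$. By induction and (3.2), $|u_j|\le L/\mu\le r$. In the final cycle none of (R1)–(R3) occurs, so

$$|v_t|\le\frac\delta{4T}\ \ (t\le T),\qquad\sum_{t<T}|x_{t+1}-x_t|\le\frac\delta2,\qquad|z_{t,j}-x_t|\le|v_t|+2r. \tag{3.8}$$

It follows that

$$|z_{t,j}-x_0|\le\sum_{i\le t}|v_i|+\sum_{i<t}|w_i|+2r\le\delta .$$

The average in (3.6) equals $-\Lambda v_T/T$. Its norm is at most $\Lambda\delta/(4T^2)=\varepsilon/4$. ■

We now return to problem (1.1) and state the main result.

**Theorem 3.2** *Under the assumptions of §1.1, run Algorithm 3.1 with $r=\delta/4$.*

*(a) If some point $z_{t,j}$ of the final cycle is feasible, it is a $(2\delta,\varepsilon)$-KKT point, with multiplier at most $\sigma$. Otherwise, each of these points is infeasible and $(2\delta,(L_f+\varepsilon)/\sigma)$-stationary for $c$.*

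*(b) Suppose that $p\le L/\varepsilon$ and $n^2\ge p(L/\varepsilon)^3$. Then a sufficiently large absolute constant $\omega$ is admissible. With this choice, the expected numbers of synchronizations and of block gradients per processor are, respectively,*

$$O\Big(\frac{(\Delta+L\delta)\sqrt{pL}}{\delta\,\varepsilon^{3/2}}\Big)\qquad\text{and}\qquad O\Big(\frac{(\Delta+L\delta)L^2}{\delta\,\varepsilon^3}\Big),$$

*with absolute implied constants.*

*(c) For arbitrary $n=pk$, repeat the algorithm with $\delta_i\to0$ and $\varepsilon_i\to0$. Let $\bar x$ be an accumulation point of the starting points of the final cycles. Almost surely, every such $\bar x$ has the following property. If it is feasible, then*

$$0\in\partial f(\bar x)+\lambda\,\partial c(\bar x),\qquad\lambda c(\bar x)=0$$

*for some $\lambda\in[0,\sigma]$. If it is infeasible, then $\operatorname{dist}(0,\partial c(\bar x))\le L_f/\sigma$.*

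**Proof.** (a) Let $\lambda$ be $\sigma$ times the fraction of the points $z_{t,j}$ that are infeasible, and let $z$ be any one of the points $z_{t,j}$. All of them lie within $2\delta$ of $z$. By (1.2), the average in (3.6) belongs to $\partial_{2\delta}f(z)+\lambda\,\partial_{2\delta}c(z)$.

If $z$ is feasible and $\lambda>0$, then $c$ vanishes on the segment joining $z$ to an infeasible sample point. This proves the first claim. If no sample point is feasible, then $\lambda=\sigma$. The second claim follows because the elements of $\partial_{2\delta}f(z)$ have norm at most $L_f$.

(b) The two conditions say that $p$ and $L^2/(k\varepsilon^2)$ are at most $\sqrt{pL/\varepsilon}$. By (3.1) and (3.2),

$$T=O\big(\sqrt{\omega pL/\varepsilon}\big),\qquad JT=O\big(\sqrt\omega\,L^2/\varepsilon^2\big).$$

Since $L^2/\varepsilon^2\le n^2\le e^n$, a large absolute constant $\omega$ is admissible. A cycle takes at most $2T$ synchronizations and $JT$ block gradients per processor. Multiplying by the bound of Theorem 3.1 gives the claim.

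(c) The map $\partial\theta$ is upper semicontinuous with convex compact values, so Theorem 3.1 implies $0\in\partial\theta(\bar x)$. The sum and maximum rules [3] give $0\in\partial f(\bar x)+\lambda\,\partial c(\bar x)$ for some $\lambda\in[0,\sigma]$. Here $\lambda=0$ if $c(\bar x)<0$, and $\lambda=\sigma$ if $c(\bar x)>0$. ■

The infeasible alternatives are the usual ones for a penalty method. In part (a), for example, suppose that $\operatorname{dist}(0,\partial_{2\delta}c(z))\ge\kappa>0$ at all infeasible points $z$. Then any $\sigma>(L_f+\varepsilon)/\kappa$ ensures that the method returns a feasible approximate KKT point.

## 4 Smooth and Weakly Convex Data

Suppose that $\nabla f$ and all $\nabla c_a$ are Lipschitz with modulus $H>0$, as in [21], and put $\rho:=(1+\sigma)H$. The certificate (3.6) then gives classical multipliers.

**Corollary 4.1** *Under this additional assumption, run Algorithm 3.1 with $\delta=\varepsilon/\rho$ and $r=\delta/4$. Let $x$ be the starting point of the final cycle. The algorithm yields $\lambda\in\Re^m_+$ with $\sum_a\lambda_a\le\sigma$ such that*

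$$\Big|\nabla f(x)+\sum_a\lambda_a\nabla c_a(x)\Big|\le2\varepsilon,\qquad\lambda_a>0\ \Rightarrow\ c_a(x)\ge-L_c\varepsilon/\rho .$$

*Moreover, $c(x)\le L_c\varepsilon/\rho$ or $\sum_a\lambda_a=\sigma$. Under the conditions of Theorem 3.2(b), the expected number of synchronizations is*

$$O\big((\rho\Delta+L\varepsilon)\sqrt{pL}\,\varepsilon^{-5/2}\big),$$

*whatever the number of constraints.*

**Proof.** Assign to each infeasible sample point one index attaining the maximum in $c$. Let $\lambda_a$ be $\sigma/(JT)$ times the number of points assigned to $a$. Moving all the gradients in (3.6) to $x$ changes their average by at most $\rho\delta=\varepsilon$. This gives the first inequality.

If $\lambda_a>0$, then $c_a$ is positive at a point within $\delta$ of $x$. If $\sum_a\lambda_a<\sigma$, then a feasible point lies within $\delta$ of $x$. The remaining claims follow from Lipschitz continuity and Theorem 3.2(b). ■

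With such data, $\theta$ is *$\rho$-weakly convex*, meaning that $\theta+\frac\rho2|\cdot|^2$ is convex. This property also covers many nonsmooth problems. The standard measure of stationarity for this class [6] is the gradient $2\rho(x-\hat y(x))$ of the Moreau envelope, where

$$\hat y(x):=\arg\min_y\ \theta(y)+\rho|y-x|^2 .$$

This gradient belongs to $\partial\theta(\hat y(x))$. The same algorithm makes it small when the perturbation radius $r$ is much smaller than $\delta$.

**Theorem 4.1** *In addition to the assumptions of §1.1, let $\theta$ be $\rho$-weakly convex for some $\rho>0$. Run Algorithm 3.1 with $\delta=\varepsilon/\rho$ and $r=\varepsilon^2/(4\rho L)$. Let $\hat x$ have the least value of $\theta$ among the points $x_0,\dots,x_{T-1}$ of the final cycle. Then*

$$2\rho\,|\hat x-\hat y(\hat x)|\le8\varepsilon .$$

*If $p\le(L/\varepsilon)^2$ and $n^2\ge p(L/\varepsilon)^2$, a sufficiently large absolute constant $\omega$ is admissible. With this choice, the expected numbers of synchronizations and of block gradients per processor are, respectively,*

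$$O\Big(\Big(1+\frac{\rho\Delta}{\varepsilon^2}\Big)\frac{\sqrt p\,L}\varepsilon\Big)\qquad\text{and}\qquad O\Big(\Big(1+\frac{\rho\Delta}{\varepsilon^2}\Big)\frac{L^2}{\varepsilon^2}\Big).$$

**Proof.** Let $y:=\hat y(\hat x)$ and $d:=|y-\hat x|$. Since $\delta/r=4L/\varepsilon$, we have $T\ge L/\varepsilon$. By (3.8), each sample point $z=z_{t,j}$ of the final cycle satisfies

$$L|z-x_t|\le\frac{\varepsilon\delta}4+\frac{\varepsilon\delta}2\le\varepsilon\delta .$$

Also $|y-z|\le d+2\delta$. Therefore

$$\begin{aligned}
\theta(y)&\ge\theta(z)+\langle\nabla\theta(z),y-z\rangle-\frac\rho2|y-z|^2&&\text{[by weak convexity]}\\
&\ge\theta(\hat x)-2\varepsilon\delta+\langle\nabla\theta(z),y-x_t\rangle-\frac\rho2(d+2\delta)^2.&&\text{[by }\theta(x_t)\ge\theta(\hat x)\text{]}
\end{aligned} \tag{4.1}$$

Since $g_t=\Lambda(v_t-v_{t+1})$ and $v_0=0$, summation by parts gives

$$\frac1T\sum_{t<T}\langle g_t,y-x_t\rangle=-\frac\Lambda T\Big(\langle v_T,y-x_T\rangle+\sum_{t<T}\langle v_{t+1},x_{t+1}-x_t\rangle\Big).$$

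By (3.8), the right-hand side is at least $-\frac\varepsilon4(d+\delta)$.

The function $\theta+\rho|\cdot-\hat x|^2$ is strongly convex with modulus $\rho$ and is minimized at $y$. Hence $\theta(\hat x)\ge\theta(y)+\frac32\rho d^2$. Averaging (4.1) over $t$ and $j$, we conclude that

$$\frac32\rho d^2\le2\varepsilon\delta+\frac\varepsilon4(d+\delta)+\frac\rho2(d+2\delta)^2 .$$

As $\varepsilon=\rho\delta$, this reads $d^2\le\frac94\delta d+\frac{17}4\delta^2$. Thus $d\le4\delta$, which is the first assertion.

Under the conditions on $p$ and $n$, the first term in the maximum defining $T$ is the largest. Then

$$T=O\big(\sqrt{\omega p}\,L/\varepsilon\big),\qquad JT=O\big(\sqrt\omega\,L^2/\varepsilon^2\big).$$

Again $L^2/\varepsilon^2\le n^2\le e^n$, so a large absolute constant $\omega$ is admissible. By Theorem 3.1, the expected number of cycles is at most $18+64\rho\Delta/\varepsilon^2$. ■

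There is no conflict with the lower bound in [17]. The evaluations within our subproblem are sequential, but they involve only one processor and one block of the gradient.

## 5 Concluding remarks

Once the blocks are redrawn at random, variable distribution needs neither convex nor separable constraints, and an accumulated gradient can replace the projection. For large problems, optimizing a single block between exchanges removes most of the synchronizations, while the number of evaluations keeps the order of the best serial methods.

Several matters are left open. We have not proved that the synchronization bounds are optimal. The constants are not optimized, and no numerical experiments are reported. Our counts exclude the cost of generating and applying $Q$, and of forming the sample points. For an implementation, the most useful next step would be a version of Lemma 2.1 for fast structured transformations.
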